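# On the Speed Limit of Token Collapse in Modern Hopfield Attention with Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern Hopfield attention (MHA) averages attention scores across layers in a hidden state with memory coefficient $\alpha'$. In experiments it removes the groups of identical tokens that form in deep Transformers. The theorem offered in explanation is an upper bound on token diversity, so it cannot exclude collapse. We prove lower bounds. They hold for query and key weights of any size and at every temperature, provided that the skip connection dominates the value and feed-forward paths by a margin $a>0$.

For almost every initial state of a decoder, no token converges to an earlier token with an asymptotic factor per layer below $\min\{a,\alpha'\}$, whatever the width and context length. A refined form of this limit is attained by Hopfield networks with periodic memories. With $\alpha'=0$, collapse can be doubly exponential despite the skip connection. Encoders obey a size-dependent version of the limit. In the continuous-depth scaling, for fixed size and an initial state with bounded density, the smallest typical token distance that weights and temperature can produce is $e^{-\Theta(1/\tau)}$, where $\tau$ is the hidden time constant. In this setting we also prove stability uniform in temperature and in the number of layers.

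## 1 Introduction

A modern Hopfield network has visible neurons and hidden neurons. If the hidden neurons relax instantly, which is called the adiabatic limit, its update becomes self-attention [2, 3]. Masumura and Taki [1] kept the hidden dynamics and obtained modern Hopfield attention (**MHA**), in which softmax acts on a moving average of the scores of successive layers.

Their most striking observation concerns token uniformity. In trained GPT-2 and ViT models, the cosine similarities between tokens have a sharp peak at one, although these models have skip connections. With MHA the peak disappears. Their theorem does not explain this. It concerns networks without skip connections, it measures only the collapse of all tokens to one point, and it bounds diversity from above.

We therefore ask whether the hidden state *guarantees* anything about the merging of individual tokens. It does, for a structural reason. An MHA layer first changes the hidden state with the tokens fixed, and then changes the tokens with the attention weights fixed. The derivative of softmax therefore never enters the Jacobian determinant. Moreover, a token that collapses drags its hidden state along, and this uses up almost all the volume contraction that the hidden state provides.

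Assuming a dominant skip connection, we make the following contributions.

- **A speed limit for collapse.** For almost every initial state, decoder tokens cannot merge at an asymptotic rate faster than $\min\{a,\alpha'\}^n$ in the depth $n$. We find the exact optimal rate for Hopfield networks with layer-dependent memories, and a corresponding bound for encoders (Theorem 4.1).
- **A sharp description of the adiabatic limit.** At fixed size and total depth, and for initial states with bounded density, the hidden time constant $\tau$ limits typical merging to distance $e^{-O(1/\tau)}$ at every temperature. This order is attained when there are at least $d+3$ tokens of dimension $d$. For self-attention no such limit exists, even on an open set of weights and inputs (Theorems 4.2 and 4.3).
- **Stability at every temperature.** In the same setting, with high probability, small perturbations grow by a factor independent of the temperature and the number of layers. For weights that are Lipschitz in depth, the hard-attention limit exists and is unique almost everywhere (Theorem 4.4 and Corollary 4.5).

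The initial state includes the hidden state. Proposition 4.6 transfers the almost-everywhere results to a zero initial hidden state, for almost all weights of an initial block of layers.

## 2 Related Works

Dong et al. [4] bounded the distance from total collapse by a doubly exponential function for pure attention with small weights. Joseph et al. [5] gave a lower bound on this distance when the skip connection is strong. Equilibria of rank greater than one have been constructed using normalization [6] and using recurrent memory along the sequence [7]. These results concern total collapse or particular weights. To our knowledge, no earlier lower bound covers individual tokens for arbitrary query and key weights. Score reuse across layers predates MHA [8].

Our volume estimate is a form of Liouville's theorem. The same triangular structure underlies coupling layers and momentum networks [9, 10], and our condition on the skip connection is that of invertible residual networks [11]. Maitra [12] invokes volume preservation against rank collapse in a different attention mechanism. The simplest linear case of our speed limit is the classical bound on the convergence factor of the heavy-ball method [13]. The collapse example in Section 4.4 uses a sliding mode [14].

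Well-posedness of continuous-depth hard attention was posed in [15]. It was proved in [16] for identity values, positive definite scores and suitable initial configurations. For discontinuous fields with bounded divergence, [17, 18] give uniqueness of the flow as a whole. Our stability proof borrows logarithmic estimates from [19] and the use of second-order structure from [20, 21]. It applies directly to discrete layers and to individual trajectories.

## 3 Method: Transformers with Hidden States

### 3.1 Modern Hopfield Attention

Let $X_n\in\mathbb R^{T\times d}$ be the features at layer $n$, with rows $x_{i,n}$. We study

$$
\begin{aligned}
H_{n+1}&=\alpha' H_n+(1-\alpha')S_n(X_n),\qquad P_{n+1}=\operatorname{softmax}(\beta H_{n+1}),\\
X_{n+1}&=\alpha X_n+(1-\alpha)F_n(X_n,P_{n+1}),
\end{aligned}\tag{1}
$$

where $0<\alpha<1$, $0\le\alpha'<1$ and $0<\beta\le\infty$. Self-attention is the case $\alpha'=0$. At $\beta=\infty$, each row of $P$ is uniform on the largest entries. The main example has $n_h$ heads of dimension $d_k$ and a token-wise normalization $\nu$:

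$$
S_n^h(X)=\nu(X)W_Q^{n,h}\big(\nu(X)W_K^{n,h}\big)^\top,\qquad
F_n(X,P)=\sum_hP^h\nu(X)W_{VO}^{n,h}+\mathrm{FFN}_n(\nu(X)).\tag{2}
$$

Biases are allowed. Without $\nu$ and the FFN, this is the update of [1] with the index of $H$ shifted by one.

The hidden state has one row for each head and token. We delete masked entries. Since softmax ignores row constants, we subtract the first entry from every row of $H$ and $S_n$. Let $m$ be the number of remaining free entries, of which $m_j$ belong to token $j$.

The network is *causal* if the scores and output of token $j$ depend only on tokens $1,\dots,j$ and on its own attention rows. A decoder is causal with $m_j=n_h(j-1)$. A Hopfield network with $N$ memories is the causal case

$$
T=1,\qquad S_n(x)=xW_{2,n},\qquad F_n(x,P)=PW_{1,n}^\top,\qquad m=N-1 .
$$

### 3.2 Dominance of the Skip Connection

Write $|\cdot|$ for the Euclidean norm. Let $\|X\|$ be the largest token norm, $\|H\|$ the largest absolute entry, and $\|P\|$ the largest $\ell_1$ norm of a row. For $Z=(X,H)$, put $\|Z\|=\max\{\|X\|,\|H\|\}$.

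**Assumption A.** For all $n$, all $\|X\|,\|X'\|\le1$ and all attention weights $P,P'$, we have $\|F_n\|\le1$, $\|S_n\|\le1$ and

$$
\begin{aligned}
\|F_n(X,P)-F_n(X',P')\|&\le R\|X-X'\|+R'\|P-P'\|,\\
\|S_n(X)-S_n(X')\|&\le R'\|X-X'\|.
\end{aligned}
$$

Moreover, $a:=\alpha-(1-\alpha)R>0$.

We assume this throughout, except for the initial block in Proposition 4.6. The set $\Omega=\{\|Z\|\le1\}$ is then invariant, and "almost every" refers to Lebesgue measure on $\Omega$.

For uniformly bounded weights and a bounded Lipschitz normalization, the two bounds by one are a choice of units. In particular, the size of the query and key weights is absorbed into $\beta$. The substantive condition is $a>0$, which involves only the value and feed-forward paths. Hopfield networks have $R=0$ and $a=\alpha$.

### 3.3 Continuous-Depth Scaling

Set the visible time constant to one and call the hidden time constant $\tau$. The discretization of [1], with step $\Delta$ and total depth $t$, is

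$$
\alpha=1-\Delta,\qquad \alpha'=\frac{\tau}{\tau+\Delta},\qquad L=\lfloor t/\Delta\rfloor .\tag{3}
$$

In this scaling we take $(1+R)\Delta\le\frac12$. Thus $a>0$ holds for any $R$ once there are enough layers. The adiabatic limit is $\tau=0$.

## 4 How Hidden States Limit Rank Collapse

### 4.1 Partial Rank Collapse

Rank collapse is usually measured by the distance of $X$ from the matrices with identical rows. This distance stays large as long as two tokens remain apart, even if all the others coincide. It therefore misses the peak observed in [1]. We work instead with distances between individual tokens and with the smallest singular value.

### 4.2 The Speed Limit

**Theorem 4.1.** *Let $\alpha'>0$ and $0<\beta\le\infty$.*

*(a) Consider token $j$ of a causal network. Let $y_n$ be points of the unit ball that depend measurably on the initial states of the earlier tokens only, for example $y_n=x_{i,n}$ with $i<j$. For almost every initial state,*

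$$
\limsup_{n\to\infty}|x_{j,n}-y_n|^{1/n}\ \ge\ \rho_j:=\min\Big\{a,\ \big(a^d\alpha'^{\,m_j}\big)^{\frac1{d+m_j}}\Big\}\ \ge\ \min\{a,\alpha'\}.\tag{4}
$$

*(b) For all $d\ge1$, $N\ge2$ and $\alpha,\alpha'\in(0,1)$, some Hopfield network with periodic memories and finite $\beta$ attains $\rho_1$. With $y_n=0$, the first inequality in (4) is an equality almost everywhere on a nonempty open set.*

*(c) Consider an encoder in which each head's score from $i$ to $j$ is a function of $(x_i,x_j)$ alone. Partition the tokens into $k<T$ groups, and let $D_n$ be the largest distance within a group. For almost every initial state,*

$$
\limsup_{n\to\infty}D_n^{1/n}\ \ge\ \min\Big\{\alpha',\ \big(a^{Td}\alpha'^{\,n_hk(k-1)}\big)^{\frac1{(T-k)d}}\Big\}.
$$

*Proof outline.* The full proof is in Appendix C. A layer shrinks the volume of one token and its hidden rows by at most the factor $a^d\alpha'^{\,m_j}$. If the token converges at rate $\rho$, its hidden rows converge at rate $\max\{\rho,\alpha'\}$. On a set of positive measure this forces

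$$
\rho^d\max\{\rho,\alpha'\}^{m_j}\ge a^d\alpha'^{\,m_j},
$$

which is (4). For (b), we choose memories that distribute the contraction equally among all directions. ∎

The last bound in (4) does not involve the width, context length, number of heads or query and key weights. The bound in (c) tends to the same value as $T\to\infty$ with the other parameters fixed. Both coefficients matter, since the bounds vanish as $a\to0$ or $\alpha'\to0$.

### 4.3 Token Similarity at Finite Depth

**Theorem 4.2.** *Let $\alpha'>0$, and suppose that the law of $Z_0$ is at most $\Lambda_0$ times the uniform law on $\Omega$. For every $\beta$, the law of $Z_n$ is at most $\Lambda_n$ times the uniform law, where*

$$
\Lambda_n=\Lambda_0\big(a^{Td}\alpha'^{\,m}\big)^{-n}.
$$

*In particular, for $i\ne j$ and $0<\varepsilon\le1$,*

$$
\begin{aligned}
\Pr\big(|x_{i,n}-x_{j,n}|\le\varepsilon\big)&\le\Lambda_n\varepsilon^d,\\
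\Pr\big(\cos(x_{i,n},x_{j,n})\ge1-\varepsilon\big)&\le\Lambda_n(2\varepsilon)^{(d-1)/2},\\
\Pr\big(\sigma_{\min}(X_n)\le\varepsilon\big)&\le C_{T,d}\,\Lambda_n\varepsilon .
\end{aligned}
$$

*In the scaling (3), $\Lambda_L\le\Lambda_0\exp\big(2(1+R)Tdt+mt/\tau\big)$, independently of $\beta$ and $L$.*

The proof is in Appendix C.2. For $d\ge2$ and fixed $\tau$ and $t$, it shows that lowering the temperature and adding layers cannot create an atom at cosine similarity one.

### 4.4 Collapse in the Adiabatic Limit

**Theorem 4.3.**

*(a) For $\alpha'=0$ and every $\alpha\in(0,1)$, some Hopfield network with $d=1$ and $N=2$ satisfies $|x_n|\le Ce^{-c3^n}$ for every input, with constants $c,C>0$.*

*(b) Let $T\ge d+3$. There are constants $t,c_0,c,C>0$, a nonempty open set of inputs, and a nonempty open set of weights for a single-head attention-only encoder, shared across layers, with the following property. In the scaling (3), if $\tau\ge0$, $\beta\ge1$ and $\beta(\tau+\Delta)\le c_0$, then for every $\|H_0\|\le1$,*

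$$
|x_{i,L}-x_{j,L}|\le Ce^{-c\beta}\qquad\text{for all }i,j>d+1 .
$$

*The first $d+1$ tokens remain at mutual distances bounded away from zero.*

*Proof outline.* In (a), attention cancels the linear term of the skip connection. In (b), the first $d+1$ tokens surround the others and push them to a point where all scores nearly tie. There the derivative of softmax contracts at a rate proportional to $\beta$. Appendix D gives the details. ∎

For self-attention, the choice $\beta=c_0/\Delta$ merges all but $d+1$ tokens to within $e^{-\Omega(L)}$ at fixed total depth.

For small $\tau\ge\Delta$, the choice $\beta=c_0/(2\tau)$ gives distance $e^{-\Omega(1/\tau)}$. Draw the input uniformly from the open set in (b) and $H_0$ uniformly from its cube. Theorem 4.2 then gives the matching bound. Hence the smallest median of $|x_{i,L}-x_{j,L}|$, over all temperatures and all weights with the same bounds $R,R'$, is $e^{-\Theta(1/\tau)}$.

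### 4.5 Stability and Hard Attention

An *$\varepsilon$-perturbed run* is a sequence $\tilde Z_0,\dots,\tilde Z_L\in\Omega$ that obeys (1) with two changes.

1. Errors $e_n$ and $e_n'$ are added to the token and hidden updates, with $\sum_n(\|e_n\|+\|e_n'\|)\le\varepsilon$.
2. Each $\tilde P_n$ is an average of weights $\operatorname{softmax}(\tilde\beta H')$ with $\|H'-\tilde H_n\|\le\varepsilon$. Either $\tilde\beta=\beta$, or both $\beta,\tilde\beta\ge1/\varepsilon$. At $\tilde\beta=\infty$, ties may be split arbitrarily.

**Theorem 4.4.** *Use the scaling (3) with $\tau>0$.*

*(a) For $1\le\beta<\infty$, any two exact runs and any $k,n\le L$,*

$$
\|Z_n-\tilde Z_n\|\le e^{C\sqrt\beta}\,\|Z_k-\tilde Z_k\|,\qquad C=C(R,R',\tau,t).
$$

*(b) Let $Z_0$ be as in Theorem 4.2, and let $\varepsilon,\lambda>0$ and $0<\beta\le\infty$. On an event of probability at least $1-C/\lambda$, every $\varepsilon$-perturbed run that is within $\varepsilon$ of the exact run at some layer is within $e^\lambda\varepsilon$ of it at all layers. Here $C$ also depends on $T,d,m,\Lambda_0$, but not on $\beta$, $L$ or $\varepsilon$.*

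*Proof outline.* Theorem 4.2 limits the time that a run spends near a tie. A token perturbation must pass through the hidden state before it reaches softmax, and this replaces the accumulated sensitivity by its square root. Appendix E gives the details. ∎

Now let $F_n=F(n\Delta,\cdot,\cdot)$ and $S_n=S(n\Delta,\cdot)$. Suppose that $F$ and $S$ satisfy the bounds of Assumption A, are Lipschitz in depth, and that $F$ is affine in $P$. A *hard flow* is a Lipschitz curve in $\Omega$ that satisfies

$$
\dot X=F(s,X,P(s))-X,\qquad \tau\dot H=S(s,X)-H\tag{5}
$$

for almost every $s\in[0,t]$. Here $P(s)$ is measurable, and its rows are probability vectors supported on the largest entries of $H(s)$.

**Corollary 4.5.** *For $\tau>0$ and almost every initial state, there is exactly one hard flow. The runs of (1) converge to it uniformly as $\Delta\to0$ and $\beta\to\infty$, at any relative speed. For $Z_0$ as in Theorem 4.2, the error is at most $Ce^\lambda(\Delta+1/\beta)$ with probability at least $1-C/\lambda$.*

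### 4.6 Starting from a Zero Hidden State

A generic hidden state does not have to be supplied as noise. The first layers produce one.

**Proposition 4.6.** *Let $d\ge3$, $\alpha'>0$ and $H_0=0$. Suppose that the first $n_0=T^2$ layers have the form (2), with finite inverse temperature, $\nu(x)=x/\sqrt{|x|^2+\epsilon_0}$ for some $\epsilon_0>0$, and a GELU feed-forward network with biases and at least $T$ hidden units. Let $\theta$ denote their weights. Then preimages of null sets under $(X_0,\theta)\mapsto Z_{n_0}$ are null. If $T\le d$, then $n_0=\lceil T/d_k\rceil$ layers suffice and no FFN is needed.*

The proof is in Appendix F. Fix any later weights that satisfy Assumption A, and apply our results from layer $n_0$. Then Theorem 4.1(a,c), and the uniqueness and convergence in Corollary 4.5, hold for almost every $(X_0,\theta)$ with $Z_{n_0}\in\Omega$.

## 5 Conclusion

Combined with a dominant skip connection, the hidden state of a modern Hopfield network limits how fast tokens can merge from a generic initial state. The limit does not depend on the query and key weights, and it is exact for Hopfield networks. It is lost in the adiabatic approximation, where attention can cancel the skip connection or drive tokens into a common tie. This gives the hidden state a provable role against the partial rank collapse reported in [1].

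## References

[1] T. Masumura, M. Taki. On the role of hidden states of modern Hopfield network in Transformer. arXiv:2511.20698.

[2] H. Ramsauer et al. Hopfield networks is all you need. ICLR, 2021.

[3] D. Krotov, J. Hopfield. Large associative memory problem in neurobiology and machine learning. ICLR, 2021.

[4] Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML, 2021.

[5] F. Arangath Joseph, J. Sieber, M. Zeilinger, C. Amo Alonso. Lambda-skip connections: the architectural component that prevents rank collapse. arXiv:2410.10609.

[6] X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie. On the role of attention masks and LayerNorm in Transformers. NeurIPS, 2024.

[7] Z. Gao, Y. Chen, G. Karniadakis. Mitigating rank collapse in self-attention dynamics with recurrent memory. arXiv:2612.21111.

[8] R. He, A. Ravula, B. Kanagal, J. Ainslie. RealFormer: Transformer likes residual attention. Findings of ACL, 2021.

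[9] L. Dinh, D. Krueger, Y. Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516.

[10] M. Sander, P. Ablin, M. Blondel, G. Peyré. Momentum residual neural networks. ICML, 2021.

[11] J. Behrmann et al. Invertible residual networks. ICML, 2019.

[12] K. Maitra. Momentum attention: the physics of in-context learning and spectral forensics for mechanistic interpretability. arXiv:2602.04902.

[13] B. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.

[14] A. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[15] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. Bull. Amer. Math. Soc., 2025.

[16] A. Alcalde, B. Geshkovski, D. Ruiz-Balet. Attention's forward pass and Frank–Wolfe. ICML, 2026.

[17] F. Bouchut. Renormalized solutions to the Vlasov equation with coefficients of bounded variation. Arch. Ration. Mech. Anal., 2001.

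[18] L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. Invent. Math., 2004.

[19] G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. J. Reine Angew. Math., 2008.

[20] N. Champagnat, P.-E. Jabin. Well-posedness in any dimension for Hamiltonian flows with non BV force terms. arXiv:0904.1119.

[21] D. Lazarovici, P. Pickl. A mean field limit for the Vlasov–Poisson system. Arch. Ration. Mech. Anal., 2017.

[22] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.

## A Limitations

Theorem 4.1 limits the asymptotic speed of merging. It does not say that tokens never converge, and we prove that it is attained only for Hopfield networks. The condition $a>0$ may fail in trained models with $\alpha=0.5$, and we have run no experiments. The constants in Theorems 4.2 and 4.4(b) are exponential in the dimension of the state, so these two results are not uniform in context length. Proposition 4.6 covers almost all initial weights, not all of them.

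## B Preliminaries

A map from a subset of $\mathbb R^k$ to $\mathbb R^k$ that is $b$-Lipschitz in some norm multiplies volume by at most $b^k$. This holds because Lebesgue measure is a multiple of the Hausdorff measure of that norm.

Let $p=\operatorname{softmax}(\beta h)$ be a row of length $N$. Its derivative in the direction $v$ is $\beta vJ(p)$, where $J(p)=\operatorname{diag}(p)-p^\top p$. Separating the largest entry of $p$ from the others gives

$$
\|vJ(p)\|_1=\sum_lp_l\,|v_l-p\cdot v|\le4\big(1-\max_lp_l\big)\|v\|_\infty.\tag{6}
$$

Since the entropy of $p$ is at most $\log N$,

$$
p\cdot h\ge\max_lh_l-\frac{\log N}{\beta}.\tag{7}
$$

## C Proof of Theorems: Volume and the Speed Limit

### C.1 Single-Layer MHA

**Lemma C.1.** *Let $\alpha'>0$ and let $\Phi:\Omega\to\Omega$ be one layer of (1). For every Borel set $E$,*

$$
\operatorname{vol}(\Phi^{-1}E)\le a^{-Td}\alpha'^{\,-m}\operatorname{vol}(E).
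$$

*Proof.* The layer is the composition of

$$
(X,H)\mapsto\big(X,\ \alpha'H+(1-\alpha')S_n(X)\big)
$$

and

$$
(X,H)\mapsto\big(\alpha X+(1-\alpha)F_n(X,\operatorname{softmax}(\beta H)),\ H\big).
$$

For fixed $X$, the first map is a dilation by $\alpha'$ followed by a translation. For fixed $H$, the second map multiplies distances by at least $a$, so it is injective with an $a^{-1}$-Lipschitz inverse. Apply Fubini's theorem to each map. ∎

### C.2 Multi-Layer MHA: Theorem 4.2

Iterating Lemma C.1 gives the bound $\Lambda_n$. In the scaling (3), $a\ge e^{-2(1+R)\Delta}$ and $1/\alpha'\le e^{\Delta/\tau}$, which gives the bound on $\Lambda_L$.

It remains to bound the three events for independent uniform tokens in the unit ball. The first has probability at most $\varepsilon^d$. For the second, a spherical cap of angle $\vartheta\le\pi/2$ has normalized measure at most $\sin^{d-1}\vartheta$, and here $\sin^2\vartheta\le2\varepsilon$.

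For the third, let $k=\min\{T,d\}$. The leading $k\times k$ submatrix also has a singular value at most $\varepsilon$. One of its rows is then within $\sqrt k\,\varepsilon$ of the span of the other rows. Given the other tokens, this confines one token to a slab of width $2\sqrt k\,\varepsilon$. A union bound over the rows completes the proof. ∎

### C.3 Causal Networks: Theorem 4.1(a)

Fix the initial states of the earlier tokens. This fixes their trajectories and the points $y_n$. The state $(x_n,h_n)\in\mathbb R^d\times\mathbb R^{m_j}$ of token $j$ then follows (1) with a single token, and Assumption A holds for this system. Denote its score maps by $s_n$.

Fix $0<\rho<\rho_j$ and an integer $M$. Let $E$ be the set of $(x_0,h_0)$ for which $|x_n-y_n|\le M\rho^n$ for all $n$. Define

$$
\hat h_0=0,\qquad\hat h_{n+1}=\alpha'\hat h_n+(1-\alpha')s_n(y_n).
$$

This sequence does not depend on $(x_0,h_0)$. Put $\bar\rho=\max\{\rho,\alpha'\}$. On $E$,

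$$
\|h_n-\hat h_n\|\le\alpha'^{\,n}+R'M\sum_{l<n}\alpha'^{\,n-1-l}\rho^l\le C(n+1)\bar\rho^{\,n}.
$$

After $n$ layers, $E$ has therefore been mapped into a product of two balls centered at $y_n$ and $\hat h_n$. Lemma C.1 gives

$$
\operatorname{vol}(E)\le C(n+1)^{m_j}\left(\frac{\rho^d\bar\rho^{\,m_j}}{a^d\alpha'^{\,m_j}}\right)^n.
$$

If $\rho\le\alpha'$, the ratio is $(\rho/a)^d<1$. If $\rho>\alpha'$, it is $\rho^{d+m_j}/(a^d\alpha'^{\,m_j})<1$. Letting $n\to\infty$ shows that $E$ is null.

Every state that violates the first inequality in (4) belongs to such a set with rational $\rho$. A countable union and Fubini's theorem prove that inequality. The second holds because a weighted geometric mean of $a$ and $\alpha'$ lies between them. ∎

### C.4 Encoders: Theorem 4.1(c)

Let $V_X$ be the space of features that are constant on each group. Let $V_H$ be the space of hidden states whose entries depend only on the head and on the groups of the two tokens. Since the first column is zero,

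$$
\dim V_X=kd,\qquad\dim V_H=m':=n_hk(k-1).
$$

The assumption on the scores gives $S_n(X)\in V_H$ for $X\in V_X$.

Fix $\rho$ below the claimed bound, so that $\rho<\alpha'$. Let $E$ be the set of initial states with $D_n\le M\rho^n$ for all $n$. Replacing every token by a representative of its group shows that, on $E$,

$$
\operatorname{dist}(X_n,V_X)\le M\rho^n,\qquad\operatorname{dist}(S_n(X_n),V_H)\le R'M\rho^n.
$$

The hidden update then gives $\operatorname{dist}(H_n,V_H)\le C\alpha'^{\,n}$. Since $\Omega$ is bounded, Lemma C.1 yields

$$
\operatorname{vol}(E)\le C\,\frac{\rho^{(T-k)dn}\,\alpha'^{\,(m-m')n}}{a^{Tdn}\,\alpha'^{\,mn}}
=C\left(\frac{\rho^{(T-k)d}}{a^{Td}\alpha'^{\,m'}}\right)^n\longrightarrow0 .
$$

A countable union completes the proof. ∎

### C.5 Attainment: Theorem 4.1(b)

Here $a=\alpha$ and $m=N-1$. If $\alpha'\ge\alpha$, take $W_{1,n}=0$. Then $x_n=\alpha^nx_0$ and $\rho_1=\alpha$.

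Suppose that $\alpha'<\alpha$, so that $\rho:=\rho_1$ satisfies $\rho^{d+m}=\alpha^d\alpha'^{\,m}$. Choose the rows $w_1,\dots,w_N$ of $W_{1,n}^\top$ to sum to zero. Then the origin is fixed. The derivative of the attention output there is $h\mapsto(\beta/N)\sum_{l\ge2}h_lw_l$, which can be any linear map. The linearized layer is therefore

$$
h_{n+1}=\alpha'h_n+x_nC_n,\qquad x_{n+1}=\alpha x_n+h_{n+1}B_n,
$$

with arbitrary matrices $B_n$ and $C_n$.

Use the rescaled variables $(\alpha^{-n}x_n,\alpha'^{\,-n}h_n)$. In them, one layer can perform any elementary shear between a visible and a hidden coordinate. A shear between two coordinates of the same kind is a commutator of such shears, and takes four layers. By Gaussian elimination, every matrix of determinant one is a product of elementary shears, whose number is bounded in terms of $d+m$.

Hence there is a $p$, depending only on $d+m$, such that $p$ layers can realize any matrix of determinant one. We choose

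$$
\operatorname{diag}\big((\rho/\alpha)^pI_d,\ (\rho/\alpha')^pI_m\big).
$$

In the original variables, these $p$ layers have derivative $\rho^pI$ at the origin. Repeat them periodically. Every nearby initial state then satisfies $\limsup|x_n|^{1/n}\le\rho$, and (a) gives equality almost everywhere.

Finally, replacing $(W_1,W_2,\beta)$ by $(sW_1,sW_2,\beta/s^2)$ conjugates the dynamics by $(x,h)\mapsto(sx,s^2h)$. For small $s$, Assumption A holds. ∎

## D Proof of Theorem: Collapse in the Adiabatic Limit

### D.1 Theorem 4.3(a)

Take $\beta\ge2\alpha/(1-\alpha)$, $W_2=(\frac12,-\frac12)$ and $W_1=(-w,w)$, where $w=2\alpha/((1-\alpha)\beta)$. Then

$$
x_{n+1}=\alpha\Big(x_n-\frac2\beta\tanh\frac{\beta x_n}2\Big),\qquad
|x_{n+1}|\le\alpha\min\Big\{|x_n|,\ \frac{\beta^2|x_n|^3}{12}\Big\}.
$$

The first bound makes $\beta|x_n|\le\frac12$ after a bounded number of layers. The second then gives doubly exponential decay. ∎

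### D.2 Theorem 4.3(b)

**Weights and inputs.** Fix $z$ with $|z|=\frac12$. Put $y_i=x_i-z$ and $\bar y_i=\sum_lP_{il}y_l$. A head of dimension $d$ with biases can be written as

$$
S_{il}=q_i\cdot(x_l-x_1),\qquad q_i=y_iA+b,\qquad F_i=z+\bar y_iW+b'.
$$

The parameters $(A,W,b,b')$ depend continuously on the weights and take all values. We require

$$
\|A-\tfrac14I\|_{\rm op},\quad\|W+\tfrac14I\|_{\rm op},\quad|b|,\quad|b'|\ <\ \kappa .
$$

For $\kappa\le1/20$ and small $\Delta$, Assumption A holds with $R=\frac12$ and $R'=2$. Also $\|WA+I/16\|_{\rm op}\le\kappa$.

Let $v_1,\dots,v_{d+1}$ be the vertices of a regular simplex centered at zero, with circumradius $\frac14$. Its inradius is $3r$, where $r=1/(12d)$. Take the inputs with $|y_l-v_l|<r$ for $l\le d+1$ and $|y_i|<\kappa$ for $i>d+1$.

Set $t=r/2$. Each token moves by at most $2\Delta$ per layer, so the first $d+1$ tokens stay within $2r$ of their vertices. They remain apart, and at every layer

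$$
\max_l\,q\cdot y_l\ge r|q|\qquad\text{for all }q\in\mathbb R^d.\tag{8}
$$

The constants below depend only on $T$ and $d$. We choose $\kappa$ small in terms of them, and then $c_0\le\kappa$ small.

**Step 1: the hidden state follows the scores.** We have $H_{n+1}-S(X_n)=\alpha'(H_n-S(X_n))$, and $S(X_n)$ changes by at most $4\Delta$ per layer. Hence

$$
\|H_{n+1}-S(X_n)\|\le2\alpha'^{\,n+1}+4\tau.
$$

For $n\Delta\ge\kappa$,

$$
\beta\alpha'^{\,n}\le\beta e^{-\kappa/(\tau+\Delta)}\le\beta(\tau+\Delta)/\kappa\le1 .
$$

Thus $\beta\|H_{n+1}-S(X_n)\|\le6$. By (7) and (8),

$$
q_i\cdot\bar y_i\ge r|q_i|-C_1/\beta,\qquad C_1=12+\log T.\tag{9}
$$

**Step 2: the inner tokens are trapped.** For $i>d+1$, the query obeys $q_{n+1}=q_n+\Delta w_n$, where

$$
|w_n|\le1,\qquad|w_n+q_n+\bar y_n/16|\le3\kappa.
$$

Take $3\kappa\le r/32$. Since $\Delta\le1/\beta$, inequality (9) gives, for $n\Delta\ge\kappa$,

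$$
|q_{n+1}|^2\le|q_n|^2-\frac{r\Delta}{16}|q_n|+\frac{(2C_1+1)\Delta}{\beta}.
$$

Put $K=32(2C_1+1)/r$. Whenever $|q_n|\ge K/\beta$, it follows that $|q_{n+1}|\le|q_n|-r\Delta/64$.

At the first layer with $n\Delta\ge\kappa$, we have $|q_n|\le4\kappa$. Therefore $|q_n|\le(K+1)/\beta$ from depth $3\kappa+256\kappa/r$ onward. For small $\kappa$, this depth is at most $t/2$.

From then on, all logits of the inner tokens have absolute value at most $2K+8$. The same holds on the segment between any two of their rows. The corresponding attention weights are at least some $p_0>0$. By (8), the covariance of the tokens under any such weights lies between $s_0I$ and $I$, where $s_0=p_0r^2$.

**Step 3: the trapped tokens merge.** Fix two inner tokens. Let $\delta_n$ be the difference of their queries and $\eta_n$ the difference of their hidden rows. Let $G_n$ have rows $x_{l,n}-x_{1,n}$, and put

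$$
\zeta_n=\eta_{n+1}-\delta_nG_n^\top .
$$

Let $J_n$ be the average of $J(p)$ along the segment between the two rows of $H_{n+1}$. Then $\Sigma_n=G_n^\top J_nG_n$ lies between $s_0I$ and $I$. Subtracting the updates of the two tokens gives

$$
\begin{aligned}
\delta_{n+1}&=\delta_n\big[(1-\Delta)I+\Delta\beta\,\Sigma_nWA\big]+\Delta\beta\,\zeta_nJ_nG_nWA,\\
\zeta_{n+1}&=\alpha'\big(\zeta_n+\delta_nG_n^\top-\delta_{n+1}G_{n+1}^\top\big).
\end{aligned}
$$

For $\kappa\le s_0/32$, the symmetric part of $\Sigma_nWA$ is at most $-s_0I/32$, and its operator norm is at most one. For $c_0\le s_0/64$, the matrix in brackets therefore has norm at most $1-c_1\Delta\beta$, where $c_1=s_0/128$. Since $G_{n+1}-G_n=O(\Delta)$ and $\beta\ge1$,

$$
\begin{aligned}
|\delta_{n+1}|&\le(1-c_1\Delta\beta)|\delta_n|+C_2\Delta\beta|\zeta_n|,\\
|\zeta_{n+1}|&\le\alpha'|\zeta_n|+C_2\Delta\beta\big(|\delta_n|+|\zeta_n|\big).
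\end{aligned}
$$

Put $\gamma=c_1/(2C_2)$ and $V_n=|\delta_n|+\gamma|\zeta_n|$. The hypothesis gives $\alpha'\le1-\Delta\beta/c_0$. If $1/c_0\ge C_2(1+1/\gamma)+c_1/2$, then

$$
V_{n+1}\le(1-c_1\Delta\beta/2)V_n .
$$

This holds over a depth of at least $t/4$, and $V_n$ is bounded at its start. Hence $V_L\le Ce^{-c_1t\beta/8}$. The difference of the two tokens is $\delta_LA^{-1}$, which proves the claim. ∎

## E Proof of Theorem: Stability

### E.1 A Weighted Estimate

Put $\xi_n=\|X_n-\tilde X_n\|$ and $u_n=\|H_n-\tilde H_n\|+\varepsilon$, with $\varepsilon=0$ for exact runs. Suppose that

$$
\|P_n-\tilde P_n\|\le\mu_nu_n.\tag{10}
$$

In the scaling (3), the numbers $1-\alpha'$, $a^{-1}-1$ and $\alpha'^{\,-1}-1$ are all $O(\Delta)$. Reading (1) in both directions gives

$$
\begin{aligned}
u_{n+1}&\le u_n+C\Delta\xi_n+\|e'_n\|,\\
u_n&\le(1+C\Delta)\big(u_{n+1}+C\Delta\xi_n+\|e'_n\|\big),\\
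\xi_{n+1}&\le(1+C\Delta)\xi_n+C\Delta\mu_{n+1}u_{n+1}+\|e_n\|,\\
\xi_n&\le(1+C\Delta)\big(\xi_{n+1}+C\Delta\mu_{n+1}u_{n+1}+\|e_n\|\big).
\end{aligned}
$$

For a weight $w\ge1$, consider the chain

$$
\xi_0+wu_0,\quad\xi_0+wu_1,\quad\xi_1+wu_1,\quad\dots,\quad\xi_L+wu_L .
$$

Moving one place in either direction adds at most $w$ times an error, and multiplies by at most $\exp(C\Delta(w+\mu_{n+1}/w))$. Let $\Gamma=\Delta\sum_{n=1}^L\mu_n$. Starting at any layer $k$, every term of the chain is at most

$$
e^{C_3(w+\Gamma/w)}\,(\xi_k+wu_k+w\varepsilon),\qquad C_3=C_3(R,R',\tau,t).\tag{11}
$$

Inequality (10) at layer $n$ is used only after a term containing $u_n$ has been bounded.

For Theorem 4.4(a), inequality (6) allows $\mu_n=4\beta$. Taking $w=\sqrt\beta$ in (11) proves the claim. ∎

### E.2 Sensitivity of Softmax

Let $N$ be the largest row length. Let $g_n$ be the smallest absolute difference between two entries in the same row of $H_n$. By Theorem 4.2, $g_n>0$ almost surely. Define

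$$
\mu(g)=\frac{8\cdot\mathbf 1\{g\le4e^\lambda\varepsilon\}}{\max\{g,\varepsilon\}}+4N\beta e^{-\beta g/2}+\frac{4N}{\varepsilon}e^{-g/(2\varepsilon)},
$$

and omit the middle term if $\beta=\infty$.

**Lemma E.1.** *If $u_n\le e^\lambda\varepsilon$, then (10) holds with $\mu_n=\mu(g_n)$.*

*Proof.* By convexity, it suffices to treat $\tilde P_n=\operatorname{softmax}(\tilde\beta H')$ with $\|H'-H_n\|\le u_n$.

If $g_n\le4u_n$, the first term gives $\mu(g_n)u_n\ge2\ge\|P_n-\tilde P_n\|$.

Otherwise, along the segment from $H_n$ to $H'$, each row keeps the same largest entry, with margin at least $g_n/2$. At inverse temperature $b$, the other entries have total weight at most $Ne^{-bg_n/2}$. If $\tilde\beta=\beta<\infty$, integrating (6) gives the second term. If $\beta,\tilde\beta\ge1/\varepsilon$, both rows are within $2Ne^{-g_n/(2\varepsilon)}$ of the same unit vector in $\ell_1$. The third term then suffices because $u_n\ge\varepsilon$. ∎

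### E.3 Theorem 4.4(b)

By enlarging $C$, we may assume that $\lambda$ is large. Under the uniform law on $\Omega$, the absolute difference between two entries of a row has density at most one. Theorem 4.2 and a sum over pairs of entries give

$$
\mathbb E\,\mu(g_n)\le C\int_0^\infty\mu(g)\,dg\le C\big(8(1+\log4+\lambda)+16N\big)\le C\lambda .
$$

Thus $\mathbb E\,\Gamma\le C\lambda$. Take $w=\lambda/(4C_3)\ge1$. By Markov's inequality, $\Gamma\le w^2$ with probability at least $1-C/\lambda$. This event depends only on the exact run.

On this event, suppose that $\|Z_k-\tilde Z_k\|\le\varepsilon$. The bound (11) is then at most $4w\varepsilon e^{\lambda/2}$. We argue by induction along the chain, in both directions from $k$. Each bounded term that contains $u_n$ gives

$$
u_n\le4\varepsilon e^{\lambda/2}\le e^\lambda\varepsilon .
$$

Lemma E.1 therefore supplies (10) before it is needed, and the induction continues. It also gives $\xi_n\le4w\varepsilon e^{\lambda/2}\le e^\lambda\varepsilon$. ∎

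### E.4 Corollary 4.5

**Existence.** Take any sequence of runs from $Z_0$ with $\Delta\to0$ and $\beta\to\infty$. Their linear interpolations are uniformly Lipschitz. Along a subsequence they converge uniformly, and their attention weights converge weak-$*$. Since $F$ is affine in $P$, the limit satisfies (5). Whenever an entry of the limiting $H(s)$ is not maximal in its row, its weight tends to zero. The limit is therefore a hard flow.

**Error.** Sample any hard flow at the depths $n\Delta$, and let $\tilde P_{n+1}$ be the average of $P(s)$ over $[n\Delta,(n+1)\Delta]$. Each update in (1) then holds with error $O(\Delta^2)$, and $H$ varies by $O(\Delta)$ on each interval. The sample is thus an $\varepsilon$-perturbed run with $\tilde\beta=\infty$ and $\varepsilon=C(\Delta+1/\beta)$. Theorem 4.4(b) gives the stated error bound, simultaneously for all hard flows from $Z_0$.

**Uniqueness.** Apply this bound with a uniform initial state, $\beta=\infty$, $\Delta=e^{-k^3}$ and $\lambda=k^2$. By the Borel–Cantelli lemma, for almost every $Z_0$ and all large $k$, any two hard flows are within $Ce^{k^2-k^3}$ of each other. They therefore coincide. All subsequential limits in the existence argument are then equal, which proves convergence. ∎

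## F Proof of Proposition: Zero Initial Hidden State

The map $(X_0,\theta)\mapsto Z_{n_0}$ is real analytic. Suppose that its image contains an open set. By Sard's theorem, its differential is onto at some point. A maximal minor is then a nonzero analytic function, so the differential is onto outside a null set. Near every other point, the map is a projection in suitable coordinates. Hence preimages of null sets are null.

It remains to find an open set in the image. Set all value weights to zero.

**The case $T\le d$.** Choose $X_0$ of rank $T$ and set any FFN to zero. Then $X_n=\alpha^nX_0$, and $\nu(X_n)$ has rank $T$. The queries and keys can therefore be arbitrary $T\times d_k$ matrices. Each layer can write any $d_k$ columns of the scores of each head, and these reach $H_{n_0}$ with a nonzero coefficient. After $\lceil T/d_k\rceil$ layers, the image contains every $(X,H)$ with $X$ of rank $T$. This set is open.

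**The general case.** By [22], the functions $\mathrm{GELU}(w\cdot x+b)$ span a dense subspace of the continuous functions on any compact set. Their restrictions to $T$ distinct points therefore span $\mathbb R^T$, and $T$ of them form a basis. Since $\nu$ is injective, one layer can move $T$ distinct tokens to arbitrary positions.

To write the entry $(i,j)$ with $j\ge2$, first place token $l$ at

$$
(\mathbf 1\{l=i\},\ \mathbf 1\{l=j\},\ l,\ 0,\dots,0).
$$

These points are distinct. The first two columns of $\nu(X)$ are positive multiples of the $i$-th and $j$-th unit vectors. In the next layer, let the queries read the first column and the keys read the second. This writes any chosen value into entry $(i,j)$ of each head, and zero into the other entries. The FFN of that layer prepares the next entry.

There are at most $T(T-1)$ entries, so $T^2$ layers produce any $H_{n_0}$. The last FFN produces any $X_{n_0}$. The map is therefore onto. ∎
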